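\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ad}{ad}

\title{From Flow Matching to Smooth Feedback:\\
A Regularity Theorem for Transport of Positive Densities by Control-Affine Systems}
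\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching converts a family of open-loop trajectories of
\[
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x)
\]
into a Borel feedback, whose closed loop need not have unique solutions. We show that this defect can be removed when the controls are bounded and the end densities are smooth and positive. The vector fields are smooth and satisfy the strong H\"ormander condition. The state space is a closed connected manifold, or $\Rd$ with fields of linear growth. The control set $U$ is bounded, open and convex.

We prove a \emph{regularity theorem}: if a Borel feedback with values in a compact subset of $U$ transports one density to the other, then a $C^\infty$ feedback with values in $U$ does so exactly, in the same time, by a flow of diffeomorphisms. No controllability is assumed, and singular trajectories are allowed. Smooth solvability is therefore equivalent to a Hall-type inequality for open-loop reachable sets.

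We also prove an \emph{approximation theorem}: in this situation every solution with controls in $\overline U$ is a weak limit of smooth solutions with the same end densities, and smoothness does not raise the infimum of any bounded continuous cost that is convex in the control. Two examples show that neither the bound on the controls nor the rank condition can be dropped.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,liu,albergo} builds a vector field by averaging the velocities of a random family of paths. Elamvazhuthi \cite{E1} adapted it to control-affine systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad t\in I=[0,T].
\end{equation}
Averaging the controls of a random family of trajectories gives a feedback $u(t,x)$ under which the law $\mu_t$ of the state solves
\begin{equation}\label{eq:cont}
\partial_t\mu_t+\nabla\cdot\big(f(x,u(t,x))\,\mu_t\big)=0 .
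\end{equation}
This feedback is only Borel. Closed-loop trajectories are obtained from the superposition principle, and one initial state may have several of them. Implementing the feedback then need not produce the intended law. In \cite{E1}, uniqueness is left open and is singled out as a serious obstacle to physical use of the method. This leads to the following question.

\begin{problem}[Well-posed measure-to-measure control]\label{prb}
Given two smooth positive probability densities, a horizon $T$ and a control constraint, decide whether some smooth admissible feedback transports the first density to the second. In particular, does a solution by flow matching imply that there is a smooth one?
\end{problem}

Without regularity the problem is well understood. A Borel feedback exists whenever the two measures can be coupled along admissible trajectories, and the optimal cost is a Kantorovich value \cite{E2}.

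The smooth problem is the control of the Liouville equation, promoted by Brockett \cite{brockett}. Its classical case $\dot x=u$ is Moser's theorem \cite{moser}, extended to open manifolds in \cite{greene}. Khesin and Lee \cite{khesin} and Agrachev and Caponigro \cite{AC} treated driftless bracket-generating systems on closed manifolds. Controllable linear systems are studied in \cite{hindawi,chen,raginsky}. See \cite{borzi} for a recent Moser-type construction and \cite{E3} for an account from the side of generative modeling. Duprez, Morancey and Rossi \cite{duprez} showed, for localized controls, that Lipschitz feedback in general gives only approximate controllability, while Borel feedback gives exact controllability. Their obstruction comes from the supports, and it is the reason for assuming positive densities here.

The smooth results of \cite{moser,khesin,AC,hindawi,chen,raginsky} concern systems in which every state can be steered to every other with unconstrained controls. This usually fails under drift or input bounds, even for a double integrator with bounded force. Then only some pairs of densities can be joined, and the task is to say which.

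Two difficulties arise. First, mollifying a weak solution changes its end densities. To correct the error one must reroute mass, and it is not clear that there is room to do so. Second, the given trajectories may all be singular, so that their endpoints cannot be moved freely. Sard's theorem does not help, because it fails for end-point maps \cite{LRT}.

\section*{Contributions}

Under the assumptions of Section~\ref{sec:not}, and for smooth positive densities, we prove the following.
\begin{enumerate}
\item \textbf{Weak solvability implies smooth solvability.} If the controls stay in a compact subset of the constraint set, then the existence of a Borel feedback, the existence of a smooth feedback and a Hall-type inequality are equivalent (Theorem~\ref{thm:main}). This answers Problem~\ref{prb} for such controls. On $\Rd$ there is no condition on the tails of the densities.
\item \textbf{Smoothness is free.} When these conditions hold, smooth solutions with exactly the prescribed end densities approximate every weak solution. They give the same infimum for bounded continuous costs that are convex in the control (Theorem~\ref{thm:approx} and Corollary~\ref{cor:cost}).
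\item \textbf{Absence of barriers.} The key step is that such a transport can never be tight: it always leaves room to reroute mass (Proposition~\ref{prop:barrier}). This can fail for unbounded controls, and the theorem then fails with it (Section~\ref{sec:ex}).
\end{enumerate}

We do not claim that the feedback computed from a given family of trajectories is well posed. We show that an arbitrarily close family, with the same end densities, gives a well-posed one.

\section{Flow Matching for Ensembles of Trajectories}\label{sec:fm}

Write $\Phi^u_t$ for the flow of \eqref{eq:sys} under an open-loop control $u$. An \emph{ensemble} is a finite measure $P$ on pairs $(x,u)$ of an initial state and a control. It defines the process $X_t=\Phi^u_t(x)$. We write $\pi_P$ for the law of $(X_0,X_T)$ and say that $P$ \emph{joins} the two marginals of $\pi_P$. The flow matching feedback of $P$ is
\begin{equation}\label{eq:fm}
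u_P(t,z)=\mathbb E_P\,[\,u(t)\mid X_t=z\,].
\end{equation}
Since $f$ is affine in $u$, the laws of $X_t$ solve \eqref{eq:cont} with this feedback \cite{E1}.

Ensembles can be added. Adding them blends their feedbacks with density weights, as in the work of Rantzer and Ceragioli \cite{rantzer}. We use this to replace a given $P$ by a sum of three smooth ensembles:
\begin{enumerate}
\item a main part, which is close to $P$ but has slightly wrong end densities;
\item a small background, which keeps the density of $X_t$ positive;
\item a small correction, which restores the end densities exactly.
\end{enumerate}
Most of the work is to show that the correction exists.

\section{Notation and Preliminaries}\label{sec:not}

The state space $M$ is $\Rd$ or a closed connected Riemannian manifold of dimension $d$. Densities refer to the volume measure $\vol$. The control set $U\subset\R^m$ is bounded, open and convex. Let $\mathcal I$ be the linear span of the brackets
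\[
[f_{i_1},[f_{i_2},\dots,[f_{i_l},f_j]\dots]],\qquad l\ge0,\quad i_1,\dots,i_l\in\{0,\dots,m\},\quad j\in\{1,\dots,m\}.
\]

\begin{assumption}\label{asmp}
The vector fields satisfy the following conditions.
\begin{enumerate}
\item $f_0,\dots,f_m$ are $C^\infty$. If $M=\Rd$, then $|f_i(x)|\le C(1+|x|)$.
\item (Strong H\"ormander condition.) $\{Y(x):Y\in\mathcal I\}=T_xM$ for every $x\in M$.
\end{enumerate}
\end{assumption}

The second condition is the strong accessibility rank condition of Sussmann and Jurdjevic \cite{SJ}. It does not imply controllability. Assumption~\ref{asmp} is in force except in Section~\ref{sec:ex2}.

Let $\U=L^1(I;\overline U)$ with the $L^1$ metric. Ensembles are finite Borel measures on $M\times\U$. We use the following standard facts. Each $\Phi^u_t$ is a diffeomorphism. The set $\U$ is weakly compact, and $\Phi^u_t$ depends continuously, in $C^1_{\rm loc}$, on $u$ in the weak topology. By Gr\"onwall's inequality there are compact sets $D_k$ that exhaust $M$, with $D_k\subset\operatorname{int}D_{k+1}$ and $D_k=\emptyset$ for $k\le0$, such that
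\begin{equation}\label{eq:proper}
\text{every trajectory with control in $\U$ that meets $D_k$ is contained in $D_{k+1}$.}
\end{equation}
If $M$ is closed we take $D_k=M$ for $k\ge1$. For a compact convex set $K\subset\overline U$ and $A\subset M$, put
\[
R_K(A)=\{\Phi^u_T(x):x\in A,\ u\in L^1(I;K)\}.
\]

Along a trajectory $x(t)=\Phi^u_t(x)$, a covector $\nu\in T_x^*M$ is transported to $p(t)=\nu\circ(D\Phi^u_t(x))^{-1}$. For a vector field $Y$ put $h_Y(t)=\langle p(t),Y(x(t))\rangle$. With $u_0=1$,
\begin{equation}\label{eq:h}
\dot h_Y=\sum_{i=0}^m u_i\,h_{[f_i,Y]}\quad\text{a.e.}
\end{equation}
The control $u$ is \emph{regular from $x$ on $[0,\tau]$} if the differential of $v\mapsto\Phi^v_\tau(x)$ at $u$ is onto. Equivalently, no $\nu\ne0$ has $h_{f_1}=\dots=h_{f_m}=0$ on $[0,\tau]$. For an open set $\V\subset\U$ define the set of \emph{regular pairs}
\[
\Oo(\V)=\{(x,\Phi^v_T(x)):\ v\in\V\cap C^\infty(I;U)\text{ is regular from $x$ on }I\},\qquad \Oo=\Oo(\U).
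\]
It is open in $M\times M$, by the inverse function theorem.

A control on an interval is \emph{rich} if it takes $m+1$ affinely independent values in $U$ and no others, each on a set that meets every subinterval in positive measure. Such controls exist. By Lemma~\ref{lem:rich} in the appendix they are regular from every point.

\begin{definition}[Smooth ensembles]
A \emph{block} is the image of a measure $g(x,w)\,dx\,dw$ under $(x,w)\mapsto(x,v_w)$. Here $0\le g\in C_c^\infty(M\times\R^N)$ with $N\ge0$, the control $v_w=v+\sum_{j=1}^Nw_jv_j$ is built from $v,v_j\in C^\infty(I;\R^m)$, and $v_w$ takes values in $U$ for $(x,w)\in\supp g$. An ensemble is \emph{smooth} if it is a countable sum of blocks, only finitely many of which have initial states in any given compact set.
\end{definition}

Weak solutions of \eqref{eq:cont} are narrowly continuous curves of probability measures. We use the superposition principle \cite[Theorem 3.4]{ambrosio}: if the Borel velocity field $V$ satisfies $\int_I\int|V|/(1+|x|)\,d\mu_t\,dt<\infty$, then a weak solution is the family of time marginals of a measure on integral curves of $V$. A closed manifold is handled by embedding it in a Euclidean space. Recording the control along each integral curve shows that
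\begin{equation}\label{eq:superpos}
\parbox{0.85\linewidth}{every weak solution with a Borel feedback valued in $\overline U$ comes from an ensemble, with the same state laws, whose controls satisfy $u(t)=u(t,X_t)$.}
\end{equation}

\section{Analysis}

Throughout, $\mu_0$ and $\mu_T$ are probability measures with smooth, everywhere positive densities $\rho_0$ and $\rho_T$.

\begin{theorem}[Regularity]\label{thm:main}
Under Assumption~\ref{asmp} the following are equivalent.
\begin{enumerate}
\item[(i)] There is a $C^\infty$ feedback on $I\times M$, with values in a compact subset of $U$, whose closed-loop flow consists of diffeomorphisms and carries $\mu_0$ to $\mu_T$ at time $T$.
\item[(ii)] There is a Borel feedback, with values in a compact subset of $U$, for which \eqref{eq:cont} has a weak solution from $\mu_0$ to $\mu_T$.
\item[(iii)] Some ensemble joins $\mu_0$ to $\mu_T$ with controls valued in a compact set $K\subset U$.
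\item[(iv)] There is a compact convex set $K\subset U$ such that
\[
\mu_0(A)\le\mu_T\big(R_K(A)\big)\qquad\text{for every compact }A\subset M .
\]
\end{enumerate}
\end{theorem}

An \emph{admissible cost} is a bounded continuous function $L$ on $I\times M\times\overline U$ that is convex in the last variable, for example $|u|^2$. Put
\[
\J(P)=\iint_I L(t,X_t,u(t))\,dt\,dP,\qquad \J(\mu,u)=\int_I\int L(t,x,u(t,x))\,d\mu_t\,dt .
\]

\begin{theorem}[Approximation]\label{thm:approx}
Suppose that Assumption~\ref{asmp} and condition (iii) hold. Let $P$ be any ensemble on $M\times\U$ joining $\mu_0$ to $\mu_T$. Then there are smooth ensembles $P_n$, converging weakly to $P$, with the following properties.
\begin{enumerate}
\item Each $P_n$ joins $\mu_0$ to $\mu_T$ exactly.
\item The feedback $u_n=u_{P_n}$ is $C^\infty$ on $I\times M$ with values in $U$. Its flow consists of diffeomorphisms and carries $\mu_0$ to the law $\mu^n_t$ of $X_t$ under $P_n$.
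\item For each $t$, the laws $\mu^n_t$ converge weakly to the law of $X_t$ under $P$. For every admissible cost, $\limsup_n\J(\mu^n,u_n)\le\J(P)$.
\end{enumerate}
\end{theorem}

The plan is to prove a strict form of Hall's marriage condition for the relation $\Oo$, and to deduce from it a smooth coupling supported in $\Oo$.

\subsection{Singular trajectories carry no mass across a cut}

Suppose that no regular pair leads from $A$ to $B$. Singular trajectories may still do so. We show that they start from a null subset of $A$.

We need the nilpotent approximation theorem \cite[\S\S4--5]{bellaiche}. Let $Y_0,\dots,Y_m$ be smooth and bracket generating at a point $q$. Then there are \emph{privileged} coordinates centered at $q$, with weighted dilations $\delta_\tau$, such that the fields $\tau(\delta_\tau^{-1})_*Y_i$ converge in $C^\infty_{\rm loc}$ as $\tau\to0$. The limits are complete polynomial fields, and they are bracket generating everywhere. Any function that vanishes at $q$, and whose derivative along some $Y_i$ is nonzero at $q$, can serve as one of the coordinates of weight one.

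\begin{proposition}\label{prop:null}
Let $\V\subset\U$ be open, and let $A,B\subset M$ be closed with $(A\times B)\cap\Oo(\V)=\emptyset$. Then
\[
Z=\{x\in A:\ \Phi_T^u(x)\in B\text{ for some }u\in\V\}
\]
has volume zero.
\end{proposition}

\begin{proof}
Fix a rich control $b$ on $[0,1]$ and a dense sequence $(a_j)$ in $\mathcal A=L^1([0,1];\overline U)$. For a control $a$ on $[0,1]$, let $\Phi^{[a]}_\tau$ be the flow over $[0,\tau]$ of the control $t\mapsto a(t/\tau)$. Put
\[
\Psi_{j,\tau}=(\Phi^{[b]}_\tau)^{-1}\circ\Phi^{[a_j]}_\tau .
\]
For each $j$, these diffeomorphisms tend to the identity in $C^1_{\rm loc}$ as $\tau\to0$.

\emph{Claim.} For every $x\in M$ there is an $n$ with the following property. For all $\tau<1/n$ and $a\in\mathcal A$, there are $j\le n$ and a control $b'$ valued in a compact subset of $U$ such that $x'=\Psi_{j,\tau}(x)$ satisfies
\[
\Phi^{[b']}_\tau(x')=\Phi^{[a]}_\tau(x),\qquad\text{and $b'(\cdot/\tau)$ is regular from $x'$ on $[0,\tau]$.}
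\]

To prove it, consider the fields $Y_0=\partial_t+f_0$ and $Y_i=f_i$ on $\R\times M$. They are bracket generating. Take privileged coordinates $(t,z)$ at $(0,x)$. After dilation we obtain a time-dependent control system in $z$ on the time interval $[0,1]$. Let $\Theta^{\tau,a}$ be its time-one map, which is $\Phi_\tau^{[a]}$ in the dilated coordinates. Let $\Theta^{0,a}$ be the time-one map of the limit system. On bounded sets these maps are defined for small $\tau\ge0$. They are continuous, in $C^1$, in $\tau$ and in $a$ for the weak topology.

In the limit system, all brackets and the fields with index $i\ge1$ have no $\partial_t$ component. They therefore span the $z$ directions. By Lemma~\ref{lem:rich}(a), the control $b$ is regular from every point for this system.

Fix $a^*\in\mathcal A$. By regularity there are bounded variations $b_1,\dots,b_d$ such that, with $b_w=b+\sum w_kb_k$, the equation
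\[
\Theta^{\tau,b_w}\Big((\Theta^{\tau,b})^{-1}\Theta^{\tau,a'}(0)\Big)=\Theta^{\tau,a}(0)
\]
has an invertible $w$-derivative at its solution $w=0$, $\tau=0$, $a=a'=a^*$. We apply the implicit function theorem with parameters. For small $\tau$, and for $a,a'$ in a weak neighborhood of $a^*$, the equation has a small solution $w$ at which the derivative is invertible. Finitely many of these neighborhoods cover $\mathcal A$, and each contains some $a_j$. Taking $a'=a_j$ and $b'=b_w$ proves the claim.

Now let $x\in Z$, with $u\in\V$ and $y=\Phi^u_T(x)\in B$. Apply the claim with $a=u(\tau\,\cdot)$, and replace $u$ on $[0,\tau]$ by $b'(\cdot/\tau)$. The new control steers $x'$ to $y$, and it lies in $\V$ when $\tau$ is small. By Lemma~\ref{lem:rich}(b), $(x',y)\in\Oo(\V)$. Hence $x'\notin A$. So $Z$ is contained in the union over $n$ of the sets
\[
Z_n=\{x\in A\cap D_n:\ \text{for every }\tau<1/n\text{ there is }j\le n\text{ with }\Psi_{j,\tau}(x)\notin A\}.
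\]
For each $\tau<1/n$, the outer measure of $Z_n$ is at most
\[
\sum_{j\le n}\vol\{x\in A\cap D_n:\Psi_{j,\tau}(x)\notin A\}.
\]
This tends to zero with $\tau$, because $1_A\circ\Psi_{j,\tau}\to1_A$ in $L^1_{\rm loc}$.
\end{proof}

\subsection{Absence of barriers}

\begin{definition}
An ensemble $P$ is \emph{irreducible} if $\pi_P(A^c\times B^c)>0$ for all nonempty closed sets $A,B\subset M$ with $(A\times B)\cap\Oo=\emptyset$.
\end{definition}

If this fails, then $B$ uses up all the mass from $A^c$ and no regular pair leads from $A$ to $B$. Arbitrarily small errors in the end densities may then be impossible to correct.

An \emph{exterior normal} to a closed set $C$ at $x\in C$ is a nonzero covector $d\chi(x)$, where $\chi$ is smooth and $\chi|_C$ has a local maximum at $x$. Every closed set other than $\emptyset$ and $M$ has one, as one sees by touching it with a small ball. A vector field is \emph{tangent} to $C$ if all exterior normals annihilate it. Bony \cite[\S2]{bony} proved that the local flow of a smooth tangent field preserves $C$, and that the smooth tangent fields form a Lie algebra.

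\begin{proposition}[Absence of barriers]\label{prop:barrier}
Let $P$ join $\mu_0$ to $\mu_T$ with controls valued in a compact set $K\subset U$. Then $P$ is irreducible.
\end{proposition}

\begin{proof}
We may take $K$ convex. Suppose that $A,B$ are nonempty and closed, $(A\times B)\cap\Oo=\emptyset$, and $\pi_P(A^c\times B^c)=0$. Let $C$ be the set of states that some control in $\U$ steers to $B$ at time $T$. Let $C_K\subset C$ be the corresponding set for $K$-valued controls. Both sets are closed, by weak compactness, and $C\neq\emptyset$.

\emph{Step 1: $C=C_K$.} Almost every point of the open set $A^c$ lies in $C_K$. Hence $\overline{A^c}\subset C_K$. Suppose that some $x\in\operatorname{int}A$ is steered to $y\in B$ by $u\in\U$. Replace $u$ by a rich control on a short interval $[0,\tau]$, and solve backward from $y$. We arrive at a point $x'\in A$, and $(x',y)\in\Oo$ by Lemma~\ref{lem:rich}. This is excluded. Therefore $C\subset\overline{A^c}\subset C_K$.

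\emph{Step 2: $C\ne M$.} If $C=M$, then $\vol(A)=0$ by Proposition~\ref{prop:null}. Almost every trajectory then starts in $A^c$ and ends in $B$. Since $\rho_T>0$, this gives $B=M$. But a rich control from a point of $A$ gives a pair in $\Oo$, which is a contradiction.

\emph{Step 3: exterior normals are singular covectors.} Let $\nu$ be an exterior normal to $C$ at $x$. By Step 1, a $K$-valued control $u$ steers $x$ to a point $y\in B$. For bounded $v$ and small $|\eps|$ we have $u+\eps v\in\U$. So the differentiable curve $x_\eps=(\Phi_T^{u+\eps v})^{-1}(y)$ lies in $C$ for both signs of $\eps$. Hence
\[
0=\Big\langle\nu,\frac{dx_\eps}{d\eps}\Big|_{\eps=0}\Big\rangle=-\int_I\sum_{j=1}^mv_j(t)\,h_{f_j}(t)\,dt .
\]
Thus $h_{f_j}\equiv0$ for $j=1,\dots,m$.

\emph{Step 4: every field in $\mathcal I$ is tangent to $C$.} We show by induction on $k$ that $\ad_{f_0}^kf_j$ is tangent for all $j\ge1$. The case $k=0$ is Step 3 at $t=0$.

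Assume the statement up to $k$. By the Jacobi identity, every bracket in the definition of $\mathcal I$ that contains $f_0$ at most $k$ times lies in the Lie algebra generated by the fields $\ad^l_{f_0}f_j$ with $l\le k$ and $j\ge1$. By Bony's theorem all these brackets are tangent.

Take $\nu$, $x$ and $u$ as in Step 3, and iterate \eqref{eq:h}. This expands $h_{f_j}(t)$ as a sum of iterated integrals of length at most $k+1$, with coefficients $\langle\nu,[f_{i_1},\dots,[f_{i_l},f_j]\dots](x)\rangle$. The remainder is $O(t^{k+2})$ because $u$ is bounded. All coefficients vanish except possibly the one in which $f_0$ appears $k+1$ times. Therefore
\[
0=h_{f_j}(t)=\frac{t^{k+1}}{(k+1)!}\,\big\langle\nu,\ad_{f_0}^{k+1}f_j(x)\big\rangle+O(t^{k+2}).
\]
So this coefficient vanishes too. Since $\nu$ was arbitrary, the induction is complete, and every field in $\mathcal I$ is tangent.

By Step 2, $C$ has an exterior normal. By Step 4 it annihilates $\mathcal I$, which contradicts Assumption~\ref{asmp}.
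\end{proof}

\subsection{Smooth couplings}

For $\delta>0$, let $\Oo_\delta(\V)$ be the set of pairs $(x,y)$ with $\overline B(x,\delta)\times\overline B(y,\delta)\subset\Oo(\V)$. Closed sets $A,B$ are \emph{$(\V,\delta)$-separated on $D$} if $(A\cap D)\times(B\cap D)$ misses $\Oo_\delta(\V)$. Compactness makes the last two propositions uniform.

\begin{lemma}\label{lem:unif}
\begin{enumerate}
\item[(a)] Let $P$ have an absolutely continuous initial law and controls in an open set $\V$. For every compact $D$ and every $\theta>0$ there is $\delta>0$ such that
\[
\pi_P\big((A\cap D)\times(B\cap D)\big)\le\theta
\]
whenever $A,B$ are $(\V,\delta)$-separated on $D$.
\item[(b)] Let $P$ be irreducible. For every $n\ge1$ there are $\eta_n,\delta_n>0$ and an integer $N(n)$ such that $\pi_P(A^c\times B^c)\ge\eta_n$ whenever $A$ and $B$ both meet $D_n$ and are $(\U,\delta_n)$-separated on $D_{N(n)}$.
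\end{enumerate}
\end{lemma}

\begin{proof}
Take a sequence of counterexamples $(A_l,B_l)$ with $\delta\to0$. In (a), intersect them with $D$. In (b), let also $N\to\infty$ and $\eta\to0$. A subsequence converges, in the sense of Kuratowski, to closed sets $(A,B)$. The product $A\times B$ misses the open set $\Oo(\V)$, where $\V=\U$ in (b). Pointwise,
\[
\limsup_l1_{A_l\times B_l}\le1_{A\times B},\qquad \liminf_l1_{A_l^c\times B_l^c}\ge1_{A^c\times B^c}.
\]
In (a), Fatou's lemma gives $\pi_P(A\times B)\ge\theta$, contradicting Proposition~\ref{prop:null}. In (b), the sets $A$ and $B$ are nonempty and Fatou's lemma gives $\pi_P(A^c\times B^c)=0$, contradicting irreducibility.
\end{proof}

The next proposition supplies the correction. The end densities of the ensemble in its statement need not be smooth.

\begin{proposition}[Smooth couplings]\label{prop:coupling}
Let $P$ be irreducible, with end densities $r_0,r_T\in L^1(M)$, and let $0<c<1$. There are numbers $\theta_k>0$, $k\ge0$, with the following property. Let $\sigma_0,\sigma_T$ be smooth positive functions with the same finite integral, such that
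\begin{equation}\label{eq:tol}
\sigma_0\ge c\,r_0,\qquad\sigma_T\ge c\,r_T,\qquad
\int_{M\setminus D_k}|\sigma_0-r_0|+|\sigma_T-r_T|\le\theta_k\quad\text{for all }k\ge0 .
\end{equation}
Then some smooth ensemble joins $\sigma_0$ to $\sigma_T$.
\end{proposition}

\begin{proof}
Write $\pi=\pi_P$. Take $\eta_n,\delta_n,N(n)$ from Lemma~\ref{lem:unif}(b), with $\eta_n$ decreasing, and put $\theta_k=c\,\eta_{k+2}/4$. For $k\ge0$ let $S_k=\overline{D_{k+2}\setminus D_{k-1}}$. Take $\delta_k'$ from Lemma~\ref{lem:unif}(a), applied with $\V=\U$, $D=S_k$ and $\theta=2^{-k-1}\theta_k$.

Choose a locally finite smooth partition of unity $(\varphi_i)$ with nonempty compact supports, such that
\begin{itemize}
\item supports meeting $S_k$ have diameter at most $\delta_k'$;
\item supports meeting $D_{N(n)}\setminus D_{n-2}$ have diameter at most $\delta_n$.
\end{itemize}
This is possible because each compact set meets only finitely many of these sets. Call $(i,j)$ an \emph{edge} if $\supp\varphi_i\times\supp\varphi_j\subset\Oo$. For a set of indices $\sI$, write $\varphi_\sI=\sum_{i\in\sI}\varphi_i$.

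\emph{Step 1: Hall's inequality.} We claim that if $\sI\times\sJ$ contains no edge, then
\begin{equation}\label{eq:hall}
\int\sigma_0\,(1-\varphi_\sI)-\int\sigma_T\,\varphi_\sJ\ \ge\ 0 .
\end{equation}
The left side also equals $\int\sigma_T(1-\varphi_\sJ)-\int\sigma_0\varphi_\sI$. So the claim is symmetric in the two ends, and it is trivial if $\sI$ or $\sJ$ is empty.

Otherwise let $A$ and $B$ be the unions of the supports indexed by $\sI$ and $\sJ$. They are closed. Let $n\ge1$ be the least index such that both meet $D_n$. One of them misses $D_{n-1}$, and by symmetry we assume that $B$ does. By \eqref{eq:proper}, a trajectory from $A$ to $B$ has both endpoints outside $D_{n-2}$. Put $k_*=\max(n-2,0)$, so that $\theta_{k_*}\le c\,\eta_n/4$, and define
\[
G=\int(1-\varphi_\sI(x))(1-\varphi_\sJ(y))\,d\pi,\qquad
\ell=\int\varphi_\sI(x)\varphi_\sJ(y)\,d\pi .
\]

We first bound $G$ from below. Suppose that $(x,y)\in A\times B$ lies in $\Oo_{\delta_n}(\U)$ and in $D_{N(n)}\times D_{N(n)}$. Both points are outside $D_{n-2}$, so the supports containing them have diameter at most $\delta_n$. This gives an edge in $\sI\times\sJ$, which is excluded. Hence Lemma~\ref{lem:unif}(b) applies, and
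\[
G\ge\pi(A^c\times B^c)\ge\eta_n .
\]

Next we bound $\ell$ from above. In the same way, $A$ and $B$ are $(\U,\delta_k')$-separated on every $S_k$. A trajectory from $A$ to $B$ starts in $D_{k+1}\setminus D_k$ for some $k\ge k_*$, and then both its endpoints lie in $S_k$. Hence
\[
\ell\le\pi(A\times B)\le\sum_{k\ge k_*}2^{-k-1}\theta_k\le\theta_{k_*}.
\]

Finally, trajectories that start in $D_{n-2}$ end in $D_{n-1}$, where $\varphi_\sJ=0$. So $\int_{D_{n-2}}r_0(1-\varphi_\sI)\le G$. We also have $\int r_0(1-\varphi_\sI)-\int r_T\varphi_\sJ=G-\ell$. Use $\sigma_0-r_0\ge-(1-c)r_0$ on $D_{n-2}$, and the integral bound in \eqref{eq:tol} outside it. The left side of \eqref{eq:hall} is then at least
\[
G-\ell-(1-c)G-\theta_{k_*}\ \ge\ c\,\eta_n-2\theta_{k_*}\ >\ 0 .
\]

\emph{Step 2: the coupling.} Put $\alpha_i=\int\sigma_0\varphi_i$ and $\beta_j=\int\sigma_T\varphi_j$. By \eqref{eq:proper}, each index lies on finitely many edges. For a finite set $\sI$, apply \eqref{eq:hall} with $\sJ$ the complement of the set of neighbors of $\sI$. It says that $\sum_{i\in\sI}\alpha_i$ is at most the sum of $\beta_j$ over these neighbors.

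Apply the supply--demand theorem \cite{FF} to finite sets of rows and pass to a diagonal subsequence. This gives numbers $c_{ij}\ge0$, supported on edges, with $\sum_jc_{ij}=\alpha_i$ and $\sum_ic_{ij}\le\beta_j$. The totals are equal and finite, so the inequalities are equalities. The locally finite sum
\begin{equation}\label{eq:kernel}
h(x,y)=\sum_{i,j}c_{ij}\,\frac{\sigma_0(x)\varphi_i(x)}{\alpha_i}\,\frac{\sigma_T(y)\varphi_j(y)}{\beta_j}
\end{equation}
is smooth and nonnegative. It has marginals $\sigma_0,\sigma_T$, and its support lies in $\Oo$. Lemma~\ref{lem:lift} turns it into a smooth ensemble.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $P^*$ be the ensemble in (iii), and fix $0<\eps<1/2$. Choose disjoint Borel sets $E_1,\dots,E_H\subset M\times\U$ of total $P$-measure at least $1-\eps$, with $E_l\subset B(x_l,\eps)\times\V_l$, where $\V_l\subset\U$ is an open ball of radius $\eps$. Let $P^l$ be the restriction of $P$ to $E_l$. The ensemble $P'=\sum_lP^l$ has compactly supported end densities $\rho_0'\le\rho_0$ and $\rho_T'\le\rho_T$.

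By Proposition~\ref{prop:barrier}, the ensemble $\eps P^*+(1-\eps)(P-P')$ is irreducible. Its end densities are
\[
r_0=\rho_0-(1-\eps)\rho_0',\qquad r_T=\rho_T-(1-\eps)\rho_T' .
\]
Let $(\theta_k)$ be the numbers that Proposition~\ref{prop:coupling} gives for this ensemble and $c=\eps/2$.

\emph{The main part.} Take a locally finite smooth partition of unity $(\varphi_i)$ whose supports are nonempty and have diameter at most $\delta<\eps$. For each $l$, consider the finite network with supplies $\int\varphi_i(X_0)\,dP^l$ and demands $\int\varphi_j(X_T)\,dP^l$. Its edges are the pairs with $\supp\varphi_i\times\supp\varphi_j\subset\Oo(\V_l)$. By the max-flow min-cut theorem \cite{FF}, the value of a maximal flow $(c^l_{ij})$ is the minimum, over products $\sI\times\sJ$ that contain no edge, of
\[
\int\big(2-\varphi_\sI(x)-\varphi_\sJ(y)\big)\,d\pi_{P^l}\ \ge\ P(E_l)-\int\varphi_\sI(x)\varphi_\sJ(y)\,d\pi_{P^l}.
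\]
By Lemma~\ref{lem:unif}(a), the last integral tends to zero with $\delta$, uniformly over such $\sI,\sJ$. So the value of the flow tends to $P(E_l)$.

Define $h^l$ by \eqref{eq:kernel}, with $c^l_{ij},\rho_0,\rho_T$ in place of $c_{ij},\sigma_0,\sigma_T$. By Lemma~\ref{lem:lift}, $h^l$ is the endpoint law of a smooth ensemble $Q^l$ with controls in $\V_l$. Its initial states lie in $B(x_l,2\eps)$. The initial density $q_0$ of $Q=\sum_lQ^l$ satisfies
\[
q_0\ \le\ \Pi\rho_0':=\sum_i\rho_0\varphi_i\,\frac{\int\rho_0'\varphi_i}{\int\rho_0\varphi_i}\ \le\ \rho_0 .
\]
The mass of $\Pi\rho_0'-q_0$ tends to zero with $\delta$. The operator $\Pi$ is a contraction of $L^1$, and $\Pi(g\rho_0)\to g\rho_0$ for $g\in C_c(M)$. Hence $q_0\to\rho_0'$ in $L^1$. In the same way, the final density satisfies $q_T\le\rho_T$ and $q_T\to\rho_T'$ in $L^1$. All these functions are supported in one compact set. So we can fix $\delta$ so that the mass of $Q$ is at least $1-2\eps$ and
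\[
\int_{M\setminus D_k}|q_0-\rho_0'|+|q_T-\rho_T'|\le\theta_k/2\qquad\text{for all }k\ge0 .
\]

\emph{The background.} Fix a constant control in $U$. Let $\Gamma$ be the smooth ensemble that uses only this control, with initial density $\gamma_0=\sum_i\eps_i\varphi_i$, where all $\eps_i>0$. Its density is positive at all times. Let $\gamma_T$ be its final density. If the $\eps_i$ are small enough, then
\[
\gamma_0\le\tfrac\eps2\rho_0,\qquad\gamma_T\le\tfrac\eps2\rho_T,\qquad\int_{M\setminus D_k}\gamma_0+\gamma_T\le\theta_k/2\quad\text{for all }k\ge0 .
\]

\emph{The correction.} Put $\sigma_s=\rho_s-(1-\eps)q_s-\gamma_s$ for $s\in\{0,T\}$. These functions are smooth and have equal integrals. They satisfy
\[
\sigma_s\ge\tfrac\eps2\rho_s\ge\tfrac\eps2r_s,\qquad\sigma_s-r_s=(1-\eps)(\rho_s'-q_s)-\gamma_s .
\]
So \eqref{eq:tol} holds, and a smooth ensemble $S$ joins $\sigma_0$ to $\sigma_T$.

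The smooth ensemble $P_\eps=(1-\eps)Q+\Gamma+S$ joins $\mu_0$ to $\mu_T$, and its density is positive on $I\times M$. Lemma~\ref{lem:fm} gives the second assertion of the theorem.

The measures $Q^l$ and $P^l$ live on the same set of diameter $O(\eps)$. The mass of $Q^l$ is at most that of $P^l$, and $Q$ has mass at least $1-2\eps$. Hence the integrals of a bounded Lipschitz function against $P_\eps$ and $P$ differ by $O(\eps)$. So $P_\eps\to P$ weakly as $\eps\to0$. On $M\times\U$, the map $X_t$ is continuous, and $\int_IL(t,X_t,u(t))\,dt$ is bounded and continuous. The state laws therefore converge, and $\J(P_\eps)\to\J(P)$. The cost inequality in Lemma~\ref{lem:fm} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii), and (ii) implies (iii) by \eqref{eq:superpos}. For (iii)$\Rightarrow$(i), choose an open convex set $U'$ with $K\subset U'$ and $\overline{U'}\subset U$, and apply Theorem~\ref{thm:approx} with $U'$ in place of $U$. Condition (iii) gives (iv) with the convex hull of $K$.

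Assume (iv). The relation $\{(x,y):y\in R_K(\{x\})\}$ is closed, and by inner regularity the inequality holds for all closed $A$. Strassen's theorem \cite[Theorem 11]{strassen} states that this is exactly the condition for a coupling of $\mu_0$ and $\mu_T$ to be supported on a closed relation. Our relation is a continuous image of the Polish space $M\times L^1(I;K)$. By measurable selection the coupling lifts to an ensemble, which gives (iii).
\end{proof}

\section{Optimal Control with Smooth Feedback}

The first consequence is that there is no Lavrentiev gap, even though the terminal density is prescribed exactly. The relaxed value below is the one whose Benamou--Brenier and Kantorovich forms are studied in \cite{E2}.

\begin{corollary}\label{cor:cost}
Suppose that the conditions of Theorem~\ref{thm:main} hold. For every admissible cost, the infimum of $\J$ over transports from $\mu_0$ to $\mu_T$ is the same for smooth $U$-valued feedbacks, for Borel $\overline U$-valued feedbacks, and for ensembles with controls in $\U$.
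\end{corollary}

\begin{proof}
Smooth feedbacks are Borel. By \eqref{eq:superpos}, a Borel feedback gives an ensemble with the same cost. Theorem~\ref{thm:approx} closes the chain of inequalities.
\end{proof}

For driftless systems we obtain a form of Moser's theorem with the optimal speed. Let $f_0=0$ and $T=1$, and let $d_{SR}(x,y)$ be the least value of $\|u\|_\infty$ among controls that steer $x$ to $y$. This is the sub-Riemannian distance. Let $W_\infty(\mu_0,\mu_1)$ be the infimum, over couplings, of the essential supremum of $d_{SR}$.

\begin{corollary}
Let $f_0=0$ and let Assumption~\ref{asmp} hold. For smooth positive densities, $W_\infty(\mu_0,\mu_1)$ equals the infimum of $\sup|u|$ over the bounded smooth feedbacks that carry $\mu_0$ to $\mu_1$ in unit time.
\end{corollary}

\begin{proof}
A feedback with $|u|\le\lambda$ moves each point a distance at most $\lambda$. Conversely, let $W_\infty<\lambda'<\lambda$. Then (iv) holds with $K$ the closed ball of radius $\lambda'$ and $U$ the open ball of radius $\lambda$.
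\end{proof}

\section{Examples}\label{sec:ex}

In both examples $T=1$ and $\mu_0$ is the standard Gaussian.

\subsection{Unbounded controls can create a barrier}

On $\R^2$ consider
\[
\dot x=u,\qquad\dot y=g(x),\qquad g(x)=\frac{x^2}{1+x^2}.
\]
Assumption~\ref{asmp} holds, because $g'$ and $g''$ have no common zero. From $(x,y)$ with $y\ne0$, move the first coordinate linearly to $0$ in time $\tau(y)=y^2/(4+4y^2)$. Keep it there, and return it linearly to $x$ during the last $\tau(y)$ units of time. The endpoint is
\[
F(x,y)=\Big(x,\ y+2\tau(y)\int_0^1g(rx)\,dr\Big).
\]
Since $|\tau'|\le1/4$, the map $F$ is a diffeomorphism. So $\mu_1=F_\#\mu_0$ has a smooth positive density. The ensemble satisfies
\[
\mathbb E\int_0^1|u|^p\,dt=2\,\mathbb E\big[|x|^p\,\tau(y)^{1-p}\big]<\infty\qquad\text{for }1\le p<3/2 .
\]
Flow matching thus gives a Borel feedback, integrable to these powers, that transports $\mu_0$ to $\mu_1$.

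However, no feedback that generates a flow of homeomorphisms does so. Let $\Phi$ be the time-one map of such a flow, and let $A=\{y\ge0\}$. Since $F(A)=A$, we have $\mu_1(A)=\mu_0(A)$. Since $\dot y\ge0$, the set $\Phi(A)$ is a closed subset of $A$, and it has the same $\mu_1$-measure as $A$. Hence $\Phi(A)=A$, and $\Phi$ preserves the line $y=0$. But $y$ increases strictly along every trajectory from $(1,0)$.

\subsection{The rank condition cannot be dropped}\label{sec:ex2}

On $\R\times\R^2$ consider
\[
\dot x=u\,\frac{|y|^2}{1+|y|^2},\qquad\dot y=0 .
\]
The bounded Borel feedback $u=y_1^2/|y|^2$ produces the diffeomorphism
\[
F(x,y)=\Big(x+\frac{y_1^2}{1+|y|^2},\ y\Big).
\]
Suppose that a bounded smooth feedback carries $\mu_0$ to $F_\#\mu_0$. Its time-one map is increasing on each line $y=\mathrm{const}$ and matches the conditional laws on these lines. It therefore equals $F$. So, along the trajectory from $(0,y)$,
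\[
\int_0^1u(t,x(t),y)\,dt=\frac{y_1^2}{|y|^2}\qquad\text{for }y\ne0 .
\]
The left side is continuous at $y=0$, and the right side has no limit there. This is a contradiction.

\section{Conclusion and Future Outlook}

Under the strong H\"ormander condition, and with controls in a compact subset of the constraint set, a transport between smooth positive densities never requires an ill-posed closed loop. Whether a smooth feedback exists is decided by the open-loop reachable sets alone. When one exists, smooth feedbacks approach the optimal relaxed cost.

Several \textbf{open questions} remain. The first example rules out replacing boundedness by finiteness of $\mathbb E\int|u|^p\,dt$ for $p<3/2$. We do not know whether finite energy, $p=2$, is enough. The proof uses compactness and gives no bound on the derivatives of the feedback. Such bounds would be needed to estimate how hard the feedback is to learn. Finally, a diffeomorphism cannot carry a positive density to a Dirac mass, so the stabilization problems of \cite{E1} are outside the scope of these results.

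\appendix
\section{Appendix}

This appendix contains three elementary facts used above. Part (a) of the first is a measurable variant of the universal nonsingular controls of Sontag \cite{sontag} and Coron \cite{coron}.

\begin{lemma}\label{lem:rich}
\begin{enumerate}
\item[(a)] A rich control on $[0,\tau]$ is regular from every point. This also holds for time-dependent fields, if $\mathcal I$, formed with $\partial_t+f_0$ in place of $f_0$, spans the state directions.
\item[(b)] Let $\V\subset\U$ be open. Suppose that $u\in\V$ takes values in a compact subset of $U$ on $[0,\tau]$, and is regular from $x$ on $[0,\tau]$. Then $(x,\Phi^u_T(x))\in\Oo(\V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $h_Y\equiv0$, and let $e$ be one of the values of the control. By \eqref{eq:h}, the continuous function $h_{[f_0,Y]}+\sum_ie_ih_{[f_i,Y]}$ vanishes on a dense set, hence everywhere. The values are affinely independent, so $h_{[f_i,Y]}\equiv0$ for $i=0,\dots,m$. Starting from $h_{f_1}=\dots=h_{f_m}=0$, we get $h_Y\equiv0$ for all $Y\in\mathcal I$, and so $\nu=0$. For time-dependent fields, \eqref{eq:h} holds with $\partial_t+f_0$ in place of $f_0$.

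(b) Choose $v_1,\dots,v_d\in C_c^\infty((0,\tau);\R^m)$ such that $w\mapsto\Phi_T^{u+\sum w_jv_j}(x)$ is a local diffeomorphism at $0$. Shrink $u$ slightly toward a point of $U$ and mollify. This gives $u_n\in C^\infty(I;U)$ that converge to $u$ in $L^1$ and stay in a fixed compact subset of $U$ on the supports of the $v_j$. The maps $w\mapsto\Phi_T^{u_n+\sum w_jv_j}(x)$ converge in $C^1$ near $0$. For large $n$ they take the value $\Phi^u_T(x)$ at regular points $w_n\to0$. The corresponding controls are smooth, take values in $U$, and lie in $\V$.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $h\ge0$ be smooth and integrable on $M\times M$, with support in $\Oo(\V)$. Then $h$ is the endpoint law of a smooth ensemble with controls in $\V$.
\end{lemma}

\begin{proof}
Each point of $\Oo(\V)$ has a neighborhood that is the diffeomorphic image of a map $\Xi(x,w)=(x,\Phi_T^{v_w}(x))$. Here $w\in\R^d$ is small, and $v_w=v+\sum w_jv_j$ lies in $\V\cap C^\infty(I;U)$. Write $h$ as a locally finite sum of nonnegative smooth functions $h_k$, each compactly supported in such a neighborhood. The block with $g=(h_k\circ\Xi)\,|\det D\Xi|$ has endpoint law $h_k$. By \eqref{eq:proper}, only finitely many of these blocks have initial states in a given compact set.
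\end{proof}

\begin{lemma}[Flow matching of a smooth ensemble]\label{lem:fm}
Under a smooth ensemble $P$, the state $X_t$ has a density $\rho(t,\cdot)$ with $\rho\in C^\infty(I\times M)$. If $\rho>0$, then $u_P$ is smooth and takes values in $U$. Its flow consists of diffeomorphisms and carries $\rho(0,\cdot)$ to $\rho(t,\cdot)$. Moreover, $\J(\rho,u_P)\le\J(P)$ for every admissible cost.
\end{lemma}

\begin{proof}
For one block, let $\rho_w(t,\cdot)$ be the image of the density $g(\cdot,w)$ under the diffeomorphism $\Phi^{v_w}_t$. It is smooth in $(t,x,w)$ and solves \eqref{eq:cont} with the control $v_w(t)$. Summing over the blocks, put
\[
\rho=\sum\int\rho_w\,dw,\qquad\mathsf m=\sum\int v_w\,\rho_w\,dw .
\]
The sums are locally finite by \eqref{eq:proper}, so both functions are smooth. They satisfy
\[
\partial_t\rho+\nabla\cdot\Big(\rho f_0+\sum_i\mathsf m_if_i\Big)=0 .
\]
The feedback $u_P=\mathsf m/\rho$ is smooth. At each point it is the barycenter of a probability measure with compact support in $U$, so it lies in $U$. The closed-loop field is smooth, and on $\Rd$ it has linear growth. Its flow therefore exists on $I$, consists of diffeomorphisms, and transports $\rho$. The cost inequality is Jensen's inequality.
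\end{proof}

\end{document}
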